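\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lt}{\mathcal{L}^2}
\newcommand{\Ho}{\mathcal{H}^1}
\newcommand{\Aop}{\mathscr{A}}
\newcommand{\Bop}{\mathscr{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\blk}{\operatorname{blkdiag}}

\title{A Short Convergence Proof for Unknown Input Observers of a Class of Semilinear Hyperbolic Systems under Matrix Inequality Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cristofaro and Ferrante gave two matrix inequality criteria for the exponential convergence of an unknown input observer. Their plant is a 1-D hyperbolic system with positive speeds, dynamic boundary conditions, and an incrementally sector bounded nonlinearity. A short and self-contained proof is given here, well-posedness of the error dynamics included. It rests on the fact that time averages of the error are classical solutions of a forced linear equation, and it needs no generation theorem, regularity theorem, or density argument. The criterion for the detectable case is obtained exactly as stated. The criterion for the nondetectable case is obtained as stated for constant speeds, and with one matrix block corrected for space-dependent speeds. An example shows that the uncorrected statement is false.
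\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
When a transport process is fed by a finite-dimensional system, its model couples hyperbolic PDEs with ODEs, and its state often has to be recovered from boundary sensors. Exponentially weighted Lyapunov functionals \cite{coron,bastin} turn the analysis of the corresponding observers into matrix inequalities. This was done in \cite{castillo} for stable boundary dynamics. Functionals with a cross term were used in \cite{fc19,fcp20} to drop this requirement, and Lipschitz boundary dynamics were treated in \cite{fc21}.

Cristofaro and Ferrante \cite{cf} brought the unknown input observer of \cite{chen} to semilinear systems of this type. Their main results, \cite[Theorems 1 and 2]{cf}, assert uniform global exponential stability (UGES) of the estimation error with and without a detectability property. Each is proved by a Lyapunov computation on smooth states. Most of the work lies in passing from that computation to actual solutions, which takes four further steps:
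\begin{enumerate}
\item the linear part generates a $\mathcal{C}_0$-semigroup, a fact taken from \cite{fc19};
\item the variation of constants equation is solvable, and its solutions coincide with the integrated solutions;
\item solutions starting in the domain of the generator are strong solutions;
\item the estimate extends to all solutions by density and Gr\"onwall's inequality.
\end{enumerate}
The same route is taken in \cite{fc21}. We know of no other proof of the two theorems.

\subsection{Contributions}
We give a proof that does without these four steps. The matrix inequalities express a dissipation property of the \emph{linear} part of the system, valid for any forcing term. Averaging in time preserves a linear equation and turns an integrated solution into a classical one. We therefore make the Lyapunov estimate on the averages, and invoke the sector bound only after the averaging window has shrunk to zero. This yields decay and uniqueness together. Existence follows from the formula for scalar transport and one contraction. We also let the sector multiplier depend on the space variable, so that a single computation covers both cases.

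The outcome is Theorem~\ref{th:main}. It contains \cite[Theorem 1]{cf} as stated. For \cite[Theorem 2]{cf} a qualification is necessary. One block in \cite[eq.~(23)]{cf} is printed as $-e^{-\mu z}P$, whereas integration by parts produces $-e^{-\mu}P$. We prove the corrected statement for all continuous positive speeds, and the printed statement for constant speeds. For space-dependent speeds the printed statement is false. All references to \cite{cf} concern the extended arXiv version; the journal version has not been compared.

The observer, the Lyapunov functional, and the matrix inequalities are those of \cite{cf}, and the tools are classical. The averages are Steklov's, familiar from parabolic equations \cite{lsu}. Dissipation with a quadratic supply rate goes back to \cite{willems}, and regularization in time is used to extend dissipation inequalities to generalized trajectories of linear systems in, e.g., \cite{reis}. Contraction along characteristics is standard \cite[Chapter 3]{bressan}. Our contribution is the shorter proof assembled from these ideas, together with the correction. No result of the works cited is used in the proofs.

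Section~\ref{sec:problem} recalls the setting, Section~\ref{sec:stab} proves the stability results, and Section~\ref{sec:ex} gives the counterexample. Existence of solutions is proved in the Appendix.

\subsection{Notation}
We write $\mathbb{S}^n_+$ for the symmetric positive definite $n\times n$ matrices and $\mathbb{D}^n_+$ for the diagonal ones among them. We set $\He(A)=A+A^\top$, and $\bullet$ marks a block determined by symmetry. Unless another domain is shown, $\Lt$ and $\Ho$ are the Lebesgue and Sobolev spaces of vector-valued functions on $(0,1)$. Hilbert space norms are denoted by $|\cdot|$, and integrals with values in such spaces are Bochner integrals.

\section{Problem Statement and Outline of Solution}
\label{sec:problem}
\subsection{Problem Setup}
The plant studied in \cite{cf} is, for $t\geq0$ and $z\in(0,1)$,
\begin{equation*}
\begin{aligned}
&\partial_t x+\Lambda(z)\partial_z x+Sf(Tx)=0,\qquad x(t,0)=M\chi(t),\\
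&\dot\chi=A\chi+Bu+Ew,\qquad y_1=Cx(t,0),\qquad y_2=Nx(t,1).
\end{aligned}
\end{equation*}
Here $x(t,z)\in\R^{n_x}$ and $\chi(t)\in\R^{n_\chi}$, the input $u$ is known, and $w$ is unknown. The map $\Lambda\colon[0,1]\to\mathbb{D}^{n_x}_+$ is continuous and the other matrices are constant. We set $D(z)\coloneqq\Lambda^{-1}(z)$. The function $f\colon\R^{n_t}\to\R^{n_t}$ obeys an incremental sector bound in the sense of \cite{acik}:
\begin{equation}
\label{eq:sector}
\mathfrak{m}\big(v_1-v_2,\,f(v_1)-f(v_2)\big)\geq0\qquad\forall v_1,v_2\in\R^{n_t},
\end{equation}
where, for given symmetric matrices $U_2\succ U_1\succeq0$,
\[
\mathfrak{m}(v,r)\coloneqq-v^\top\He(U_1U_2)v+2v^\top(U_1+U_2)r-|r|^2
=|U_1v|^2+|U_2v|^2-|r-(U_1+U_2)v|^2 .
\]
The last expression shows that $f$ is Lipschitz with constant $2(\|U_1\|+\|U_2\|)$.

\subsection{Outline of the Observer}
Suppose that $CME$ has full column rank. Given gains $K_1$ and $L$, let
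\[
H=E\big((CME)^\top CME\big)^{-1}(CME)^\top,\quad R=I-HCM,\quad F=RA-K_1CM,\quad K=K_1+FH.
\]
The observer of \cite{cf} is
\begin{equation*}
\begin{aligned}
&\partial_t\hat x+\Lambda(z)\partial_z\hat x+Sf(T\hat x)=0,\qquad \hat x(t,0)=M\hat\chi(t),\\
&\dot\psi=F\psi+RBu+Ky_1+L\big(y_2-N\hat x(t,1)\big),\qquad\hat\chi=\psi+Hy_1 .
\end{aligned}
\end{equation*}
Put $\ep\coloneqq x-\hat x$ and $\eta\coloneqq\chi-\hat\chi=R\chi-\psi$. Since $RE=0$ and $RA-KCM=FR$, subtraction gives
\begin{equation}
\label{eq:error}
\partial_t\ep+\Lambda(z)\partial_z\ep+S\rho(x,\ep)=0,\qquad
\ep(t,0)=M\eta(t),\qquad
\dot\eta=F\eta-LN\ep(t,1),
\end{equation}
with $\rho(x,\ep)\coloneqq f(Tx)-f(T(x-\ep))$. As in \cite{cf}, the stability results concern \eqref{eq:error}, with $x$ regarded as an input. The particular form of $F$ is not used in their proofs.

\subsection{Abstract Formulation of the Error Dynamics}
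The state is $\zeta=(\ep,\eta)\in\X\coloneqq\Lt\times\R^{n_\chi}$. Define
\[
\Aop\zeta\coloneqq\big(-\Lambda\partial_z\ep,\ F\eta-LN\ep(1)\big),\qquad
\dom\Aop\coloneqq\{\zeta\in\Ho\times\R^{n_\chi}\colon\ep(0)=M\eta\},\qquad
\Bop r\coloneqq(-Sr,0).
\]
We use the integrated solutions of \cite[Definition 1]{cf}, without requiring the input to be locally bounded.

\begin{definition}
Let $\mathcal{I}\subset\R_{\geq0}$ be an interval containing $0$ and let $x\colon\mathcal{I}\to\Lt$ be measurable. A \emph{solution} to \eqref{eq:error} with input $x$ is a continuous map $\zeta=(\ep,\eta)\colon\mathcal{I}\to\X$ such that, with $r(t)\coloneqq\rho(x(t),\ep(t))$,
\begin{equation}
\label{eq:sol}
\int_0^t\zeta(s)\,ds\in\dom\Aop,\qquad
\zeta(t)=\zeta(0)+\Aop\int_0^t\zeta(s)\,ds+\Bop\int_0^t r(s)\,ds\qquad\forall t\in\mathcal{I}.
\end{equation}
The origin of \eqref{eq:error} is \emph{UGES} if for every $\mathcal{I}$, $x$, and initial state there is exactly one solution on $\mathcal{I}$, and it satisfies $|\zeta(t)|\leq c_1e^{-c_2t}|\zeta(0)|$ with constants $c_1,c_2>0$ independent of these data.
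\end{definition}

The map $\rho\colon\Lt\times\Lt\to\Lt$ is Lipschitz and $\rho(x,0)=0$, so $r$ is measurable and locally bounded. Under UGES, every solution extends to $\R_{\geq0}$ along any measurable extension of its input. This is the completeness of maximal solutions required in \cite{cf}. The existence part needs no matrix inequality and is proved in the Appendix.

\begin{lemma}
\label{lem:exist}
For every $t_1>0$, every measurable $x\colon[0,t_1]\to\Lt$, and every $\zeta_0\in\X$, system \eqref{eq:error} has a solution on $[0,t_1]$ with $\zeta(0)=\zeta_0$.
\end{lemma}

\section{Stability Analysis of the Error Dynamics}
\label{sec:stab}
Throughout this section, $\mu>0$, $P\in\mathbb{D}^{n_x}_+$, $Q\in\mathbb{S}^{n_\chi}_+$, and $Y\in\R^{n_\chi\times n_x}$. For $z\in[0,1]$ and scalars $\omega,\nu,k$, write $D=D(z)$ and let
\[
\Pi(z)\coloneqq\begin{bmatrix}e^{-\mu z}DP&DY^\top\\ \bullet&Q\end{bmatrix},
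\]
\[
\Phi_z(\omega,\nu,k)\coloneqq
\begin{bmatrix}
-\mu\omega P-kT^\top\He(U_1U_2)T&-DY^\top LN&DY^\top F&kT^\top(U_1+U_2)-\omega DPS\\
\bullet&-\nu P&-Y^\top-N^\top L^\top Q&0\\
\bullet&\bullet&\He(QF+YM)+M^\top PM&-YDS\\
\bullet&\bullet&\bullet&-kI
\end{bmatrix}.
\]

\begin{theorem}
\label{th:main}
Let $\Lambda\colon[0,1]\to\mathbb{D}^{n_x}_+$ be continuous and let \eqref{eq:sector} hold. The origin of \eqref{eq:error} is UGES if there exist $\mu,P,Q,Y$ as above and a continuous function $k\colon[0,1]\to\R_{>0}$ such that
\begin{equation}
\label{eq:LMI}
\Pi(z)\succ0,\qquad\Phi_z\big(e^{-\mu z},e^{-\mu},k(z)\big)\prec0\qquad\forall z\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
Denote the second matrix in \eqref{eq:LMI} by $\Phi(z)$. By compactness there are $\beta_1,\beta_2,\beta_3>0$ with $\beta_1I\preceq\Pi(z)\preceq\beta_2I$ and $\Phi(z)\preceq-\beta_3I$ on $[0,1]$. Set $\lambda\coloneqq\beta_3/\beta_2$ and consider the continuous quadratic forms
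\[
W(\zeta)\coloneqq\int_0^1\begin{bmatrix}\ep\\ \eta\end{bmatrix}^{\!\top}\Pi(z)\begin{bmatrix}\ep\\ \eta\end{bmatrix}dz,
\qquad
\sigma(\ep,r)\coloneqq\int_0^1k(z)\,\mathfrak{m}(T\ep,r)\,dz .
\]

\emph{Step 1: the linear equation.} Let $\zeta=(\ep,\eta)$ be a $\mathcal{C}^1$ curve in $\X$ with values in $\dom\Aop$ and $\dot\zeta=\Aop\zeta+\Bop r$, where $r(t)\in\Lt$ is \emph{arbitrary}. Then
\[
\frac{d}{dt}W(\zeta)=2\int_0^1\Big[\big(e^{-\mu z}\ep^\top P+\eta^\top Y\big)D\dot\ep+\dot\eta^\top\big(YD\ep+Q\eta\big)\Big]dz .
\]
With $b\coloneqq\ep(t,1)$, substitute $D\dot\ep=-\partial_z\ep-DSr$ and $\dot\eta=F\eta-LNb$. Integrating by parts and using $\ep(t,0)=M\eta$, we get
\begin{equation}
\label{eq:Wdot}
\begin{aligned}
\frac{d}{dt}W(\zeta)=\int_0^1\Big[&\eta^\top M^\top PM\eta-e^{-\mu}b^\top Pb-e^{-\mu z}\big(\mu\,\ep^\top P\ep+2\ep^\top DPSr\big)\\
&+2\eta^\top Y(M\eta-b-DSr)+2(F\eta-LNb)^\top(YD\ep+Q\eta)\Big]dz .
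\end{aligned}
\end{equation}
Adding $k(z)\mathfrak{m}(T\ep,r)$ to this integrand gives $\varpi^\top\Phi(z)\varpi$, where $\varpi\coloneqq(\ep,b,\eta,r)$. Hence
\begin{equation}
\label{eq:diss}
\frac{d}{dt}W(\zeta)+\sigma(\ep,r)\leq-\beta_3|\zeta|^2\leq-\lambda W(\zeta).
\end{equation}

\emph{Step 2: averaging.} Now let $\zeta$ be any solution on $\mathcal{I}$, let $r=\rho(x,\ep)$, and fix $0\le t<\sup\mathcal{I}$. For $s\in[0,t]$ and small $h>0$ put
\[
\zeta_h(s)=(\ep_h(s),\eta_h(s))\coloneqq\frac1h\int_s^{s+h}\zeta(\theta)\,d\theta,\qquad
r_h(s)\coloneqq\frac1h\int_s^{s+h}r(\theta)\,d\theta .
\]
The curve $\zeta_h$ is $\mathcal{C}^1$ because $\zeta$ is continuous. Subtracting \eqref{eq:sol} at time $s$ from \eqref{eq:sol} at time $s+h$ shows that $\zeta_h(s)\in\dom\Aop$ and
\[
\dot\zeta_h(s)=\frac{\zeta(s+h)-\zeta(s)}{h}=\Aop\zeta_h(s)+\Bop r_h(s).
\]
So \eqref{eq:diss} holds for $(\zeta_h,r_h)$. Multiplying it by $e^{\lambda s}$ and integrating yields
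\[
e^{\lambda t}W(\zeta_h(t))+\int_0^te^{\lambda s}\sigma(\ep_h(s),r_h(s))\,ds\leq W(\zeta_h(0)).
\]
As $h\to0$, the averages stay uniformly bounded, $\zeta_h\to\zeta$ everywhere, and $r_h\to r$ almost everywhere by Lebesgue's differentiation theorem. By dominated convergence, the inequality holds for $(\zeta,r)$. For this pair $\sigma(\ep,r)\geq0$ by \eqref{eq:sector}. Thus $W(\zeta(t))\leq e^{-\lambda t}W(\zeta(0))$, and
\begin{equation}
\label{eq:decay}
|\zeta(t)|\leq\sqrt{\beta_2/\beta_1}\;e^{-\lambda t/2}\,|\zeta(0)| .
\end{equation}
By continuity, \eqref{eq:decay} holds on all of $\mathcal{I}$.

\emph{Step 3: uniqueness and continuation.} One has $\rho(x,\ep_1)-\rho(x,\ep_2)=\rho(x-\ep_2,\ep_1-\ep_2)$. The difference of two solutions with input $x$ is therefore a solution with input $x-\ep_2$, and by \eqref{eq:decay} it vanishes if it vanishes at $t=0$. Consequently, the solutions given by Lemma~\ref{lem:exist} on the intervals $[0,t_1]\subset\mathcal{I}$ fit together into the unique solution on $\mathcal{I}$.
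\end{proof}

\begin{rem}
The averages need not satisfy the sector bound, which is why it is invoked only after the limit. The solution itself is never differentiated, so no regularity of the input or of the initial state is needed.
\end{rem}

\subsection{Stability with detectability}
The next statement is \cite[Theorem 1]{cf}. It is intended for $F=RA-K_1CM$ with $(RA,CM)$ detectable.

\begin{corollary}
\label{cor:det}
The origin of \eqref{eq:error} is UGES if there exist $\mu,\kappa>0$, $P\in\mathbb{D}^{n_x}_+$, and $Q\in\mathbb{S}^{n_\chi}_+$ such that
\begin{align*}
\mathfrak{D}(z)&\coloneqq\begin{bmatrix}-\mu P-\kappa T^\top\He(U_1U_2)T&\kappa T^\top(U_1+U_2)-D(z)PS\\ \bullet&-\kappa I\end{bmatrix}\prec0\qquad\forall z\in[0,1],\\
\mathfrak{F}&\coloneqq\begin{bmatrix}-e^{-\mu}P&-N^\top L^\top Q\\ \bullet&\He(QF)+M^\top PM\end{bmatrix}\prec0 .
\end{align*}
\end{corollary}

\begin{proof}
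Take $Y=0$ and $k(z)=\kappa e^{-\mu z}$ in Theorem~\ref{th:main}. Then $\Pi(z)\succ0$. With the variables ordered as $(\ep,r,b,\eta)$, the second matrix in \eqref{eq:LMI} is $\blk(e^{-\mu z}\mathfrak{D}(z),\mathfrak{F})$.
\end{proof}

\subsection{Stability without detectability}
In this case \cite{cf} takes $F=RA$. In our notation, the hypotheses printed in \cite[Theorem 2]{cf} are $\Pi\succ0$ on $[0,1]$ and
\begin{equation}
\label{eq:printed}
\Phi_z(e^{-\mu z},e^{-\mu z},\kappa)\prec0\qquad\forall z\in[0,1].
\end{equation}
The second argument of $\Phi_z$ weighs the outflow $b$, and by \eqref{eq:Wdot} it should be $e^{-\mu}$. Item (a) below is the theorem with this correction. Item (c) is the theorem as printed, for constant speeds.

\begin{corollary}
\label{cor:nondet}
Let $\kappa>0$ and $\Pi(z)\succ0$ for all $z\in[0,1]$. The origin of \eqref{eq:error} is UGES under any one of the following conditions:
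\begin{itemize}
\item[(a)] $\Phi_z(e^{-\mu z},e^{-\mu},\kappa)\prec0$ for all $z\in[0,1]$;
\item[(b)] $\Phi_z(e^{-\mu},e^{-\mu},\kappa)\prec0$ for all $z\in[0,1]$;
\item[(c)] $\Lambda$ is constant and \eqref{eq:printed} holds.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $k\equiv\kappa$ in Theorem~\ref{th:main}. For (b), take $k(z)=\kappa e^{\mu(1-z)}$. The second matrix in \eqref{eq:LMI} is then obtained from the matrix in (b) by multiplying its four corner blocks by $e^{\mu(1-z)}\geq1$. These blocks form a principal submatrix, which is negative definite. The multiplication thus adds a negative semidefinite matrix, and \eqref{eq:LMI} holds. In case (c), the function $\Phi_z(\cdot,\cdot,\cdot)$ does not depend on $z$, so \eqref{eq:printed} at $z=1$ gives (b).
\end{proof}

\begin{rem}
Freezing the weight at $z=1$, as in (b), is done for constant speeds and a boundary nonlinearity in \cite[Theorem 1]{fc21}. Since $\Phi_z$ is affine in $D$, the vertex inequalities \cite[eq.~(36)]{cf} imply (b) by convexity. Together with $\Pi\succ0$, these inequalities, on which the design in \cite{cf} is based, therefore remain sufficient for space-dependent speeds.
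\end{rem}

\section{A Counterexample}
\label{sec:ex}
We show that (c) fails if the constancy of $\Lambda$ is dropped.

\begin{example}
Let $n_x=n_\chi=2$, $n_t=1$, and
\[
A=0,\quad B=0,\quad M=N=I,\quad C=E^\top=\begin{bmatrix}1&0\end{bmatrix},\quad S=0,\quad T=0,\quad f=0,\quad U_1=0,\quad U_2=1 .
\]
Then $CME=1$, $F=RA=0$, and $(RA,CM)$ is not detectable. Let $L$ be the rotation by $\pi/3$, so that $L^\top L=\He(L)=I$, and let
\[
D(z)=\gamma e^{-z}I,\qquad\gamma\coloneqq\frac{\pi}{6(1-e^{-1})}<0.9 .
\]
Put $q\coloneqq1.1$, so that $\gamma q<1<q$, and choose $\mu=\kappa=1$, $P=I$, $Q=qI$, $Y=-qL$. The upper left block of $\Pi(z)$ is $\gamma e^{-2z}I\succ0$, and its Schur complement is $q(1-\gamma q)I\succ0$. Moreover,
\[
\Phi_z(e^{-z},e^{-z},1)=\blk\left(e^{-z}\begin{bmatrix}-I&\gamma qI\\ \gamma qI&-I\end{bmatrix},\ (1-q)I,\ -1\right)\prec0 .
\]
All the printed hypotheses of \cite[Theorem 2]{cf} are thus met.

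Identify $\R^2$ with $\mathbb{C}$, so that $L$ is multiplication by $e^{j\pi/3}$. Set $\tau(z)\coloneqq\gamma(1-e^{-z})$ and
\[
\eta(t)=e^{-jt},\qquad\ep(t,z)=e^{j(\tau(z)-t)} .
\]
Then $\partial_t\ep+\Lambda\partial_z\ep=0$ and $\ep(t,0)=\eta(t)$. Since $\tau(1)=\pi/6$, also $-L\ep(t,1)=-j\eta(t)=\dot\eta(t)$. This smooth solution of \eqref{eq:error} has $|\zeta(t)|^2=2$ for all $t\geq0$, so the origin is not UGES.
\end{example}

\section{Conclusion}
Under the matrix inequalities \eqref{eq:LMI}, well-posedness and exponential decay of the estimation error follow from one integration by parts, one time average, and one contraction. This recovers the first stability theorem of \cite{cf} in full. It recovers the second as printed for constant speeds, and with a corrected outflow weight for space-dependent speeds, where the printed form is false. The averaging step uses only \eqref{eq:sol}, \eqref{eq:diss}, and the sector bound, so it may also shorten Lyapunov proofs for other semilinear observers.

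\appendix[Existence of solutions]
\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Write $\zeta_0=(\ep_0,\eta_0)$. Below, $c$ denotes positive constants that depend only on $t_1$ and the system data.

\emph{Transport with given inflow and source.} Let $a\colon[0,t_1]\to\R^{n_x}$ be continuous and let $g\colon[0,t_1]\to\Lt$ be bounded and measurable. We construct a continuous $\tilde\ep\colon[0,t_1]\to\Lt$, linear in $(\ep_0,a,g)$, such that $V(t)\coloneqq\int_0^t\tilde\ep(s)\,ds$ lies in $\Ho$ and
\begin{gather}
\Lambda\,\partial_zV(t)=\ep_0-\tilde\ep(t)+\int_0^tg(s)\,ds,\qquad V(t)(0)=\int_0^ta(s)\,ds,\label{eq:transport}\\
|\tilde\ep(t)|^2\leq c\int_0^t\big(|a(s)|^2+|g(s)|^2\big)\,ds\qquad\text{if }\ep_0=0.\label{eq:bound}
\end{gather}
The components are decoupled, so consider the $i$th one. The coordinate $\xi=\int_0^zD_{ii}$ is a $\mathcal{C}^1$ diffeomorphism of $[0,1]$ onto an interval $[0,\tau]$. It preserves $\Lt$ and $\Ho$ up to equivalent norms, and turns $\Lambda_{ii}\partial_z$ into $\partial_\xi$. Extend $g(s)$ by zero to $\R$. Let $p\in\Lt(\R)$ equal $\ep_0$ on $(0,\tau)$, equal $a(-\xi)$ for $\xi\in(-t_1,0)$, and vanish elsewhere. Define
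\[
\tilde\ep(t)\coloneqq p(\cdot-t)+\int_0^tg(s)(\cdot-t+s)\,ds .
\]
This is continuous in $t$, since translations are isometries of $\Lt(\R)$ and depend strongly continuously on the shift. By Fubini's theorem,
\[
V(t)(\xi)=\int_{\xi-t}^{\xi}p(\theta)\,d\theta+\int_0^t\int_{\xi-t+s}^{\xi}g(s)(\theta)\,d\theta\,ds .
\]
The weak $\xi$-derivative of the right-hand side is $p-\tilde\ep(t)+\int_0^tg$, and its value at $\xi=0$ is $\int_0^ta$. Restriction to $(0,\tau)$ gives \eqref{eq:transport}. If $\ep_0=0$, the two terms defining $\tilde\ep(t)$ have norms in $\Lt(0,\tau)$ at most $(\int_0^t|a|^2)^{1/2}$ and $\int_0^t|g|$. This gives \eqref{eq:bound}.

\emph{Closing the loop.} For continuous $\zeta=(\ep,\eta)\colon[0,t_1]\to\X$, take $a=M\eta$ and $g=-S\rho(x,\ep)$, and set
\[
(\mathscr{G}\zeta)(t)\coloneqq\Big(\tilde\ep(t),\ \eta_0+F\int_0^t\eta(s)\,ds-LN\,V(t)(1)\Big).
\]
By \eqref{eq:transport}, a fixed point of $\mathscr{G}$ starts at $\zeta_0$ and satisfies \eqref{eq:sol}. Also by \eqref{eq:transport},
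\[
V(t)(1)=\int_0^ta(s)\,ds+\int_0^1D\Big(\ep_0-\tilde\ep(t)+\int_0^tg(s)\,ds\Big)dz .
\]
So $V(t)(1)$ is continuous in $t$ and obeys a bound of the form \eqref{eq:bound} when $\ep_0=0$. Hence $\mathscr{G}$ maps $\mathcal{C}([0,t_1];\X)$ into itself. By linearity in $(\ep_0,a,g)$ and the Lipschitz property of $\rho$,
\[
|(\mathscr{G}\zeta_1-\mathscr{G}\zeta_2)(t)|^2\leq c\int_0^t|\zeta_1(s)-\zeta_2(s)|^2\,ds .
\]
With this value of $c$, the map $\mathscr{G}$ contracts the complete norm $\max_{t\in[0,t_1]}e^{-ct}|\zeta(t)|$ by the factor $1/\sqrt2$. It therefore has a fixed point.
\end{proof}

\end{document}
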